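\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OO}{\widetilde{O}}
\newcommand{\OM}{\widetilde{\Omega}}
\DeclareMathOperator{\tr}{tr}

\title{The memory cost of faster quantum mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orsucci, Briegel and Dunjko prepare a coherent encoding of every stationary distribution in a slowly evolving sequence of $N$-state Markov chains using about $N^{1/4}$ reflections per chain and very little memory. Their optimality proof excludes the classical random walk, and once the walk is allowed, $N^{1/5}$ calls suffice. We show that this improvement requires a large memory. Any algorithm on $S$ qubits, with arbitrary measurements and resets, needs $N^{1/4}/\mathrm{poly}(S)$ calls per chain, even if it can run a perfect black-box sampler coherently, in both directions, at unit cost. The proof rests on an invariance principle: with fewer than $\sqrt K/\mathrm{poly}(S)$ queries to states whose amplitudes are random and of size $K^{-1/2}$, such an algorithm is sensitive only to the first two moments of the amplitudes. The principle also determines the exponent of low-memory uniformity testing with purified access. With polylogarithmic memory the complexity is $\widetilde\Theta(\sqrt n)$, whereas $O(n^{1/3})$ queries suffice with a large memory.
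\end{abstract}

\section{Introduction}

Many quantum algorithms for Markov chains (MCs) start from the coherent encoding $\ket{\ppi}=\sum_y\sqrt{\pi(y)}\ket y$ of a stationary distribution. Quantum walks give an efficient reflection around this state~\cite{Szegedy,MNRS}. Preparing it is much harder, and an efficient method for all samplable distributions would solve every problem in $\mathsf{SZK}$~\cite{AT}.

Orsucci, Briegel and Dunjko~\cite{OBD} considered the task of delivering $\ket{\ppi_t}$ for each chain in a slowly evolving sequence. Their algorithm amplifies either the uniform superposition or one classical sample, and uses $\OO(N^{1/4})$ reflections per chain.\footnote{The symbols $\OO$, $\OM$ and $\lesssim$ hide factors polylogarithmic in $N$.} Building on~\cite{AC}, they proved that this is optimal when the chain is accessed through reflections alone and only a few copies are given. They also pointed out what the proof leaves out: an algorithm can run the classical walk as well.

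This resource matters. A superposition of many samples is a better starting point than a single sample~\cite{Apers,AKKT}, and it reduces the number of calls to $O(N^{1/5})$. It also takes $N^{1/5}$ words of memory. One is therefore led to ask whether a memory-efficient algorithm can profit from the samples in another way. It could process them one at a time, accumulate them in the amplitudes of a single register, or use Grover search to select special ones.

The same difficulty is familiar from collision finding, where the $n^{1/3}$-query algorithm stores $n^{1/3}$ samples~\cite{BHT}. Whether $\sqrt n$ queries are needed with small memory is a long-standing question~\cite{Aaronson}. The standard method for time--space lower bounds requires long outputs~\cite{HM}, and bounds for short outputs appeared only recently~\cite{HHL}. For finding a collision in a random function with $T$ queries and $S$ qubits, the best general bound we know is $T^{5/2}S=\Omega(n)$~\cite{Coll}, which gives the exponent $2/5$. The exponent $1/2$ has been proved for label-symmetric algorithms~\cite{MZ}.

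In this work we reach the optimal exponents for arbitrary algorithms, in the setting where samples come from a black-box unitary. We prove that $N^{1/4}/\mathrm{poly}(S)$ calls per chain are necessary for coherent sampling (Theorem~\ref{thm:mix}), and that $\sqrt n/\mathrm{poly}(S)$ calls are necessary for uniformity testing (Corollary~\ref{cor:unif}). Both follow from one invariance principle (Theorem~\ref{thm:inv}). A black-box sampler is a weaker oracle than a function on a known domain, so the collision question for functions remains open.

\section{Problem and methods}

\subsection{Reflections, samplers and memory}

A distribution $\ppi$ is accessed through two unitaries, together with their inverses and controlled versions. The first is the reflection $I-2\kb{\ppi}{\ppi}$. The second is a \emph{sampler}, which maps a fixed state to
\begin{equation}
\sum_y\sqrt{\pi(y)}\,\ket y\ket{\phi(y)}
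\end{equation}
for some orthonormal residual states $\ket{\phi(y)}$. This is what one obtains by running a classical mixing procedure coherently, and it is the purified access model of distribution testing~\cite{GL}. Algorithms must work for every sampler. The residual states in our hard instances have $O(\log N)$ qubits.

Each call has unit cost, and costs are worst-case. For an MC with spectral gap $\delta$, a reflection takes about $\delta^{-1/2}$ walk steps and mixing takes about $\delta^{-1}$, so this convention favours the use of samples.

An algorithm has \emph{memory $S$} if everything it keeps between calls, classical or quantum, fits in $S$ qubits. Between calls it may apply any channel. Outputs leave the memory when they are delivered. Throughout, $S\ge\log_2N$.

As in~\cite{OBD}, a sequence is slowly evolving if $|\langle\ppi_t|\ppi_{t+1}\rangle|^2\ge\eta$ for a constant $\eta>0$. At step $t$ the algorithm has the oracles of $\ppi_{t-1}$ and $\ppi_t$, and it must deliver $\ket{\ppi_t}$.

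\subsection{Vector oracles}

Both oracles are instances of one construction. Let $c\in\{1,2\}$ and $z=(z_1,\dots,z_N)$ with $z_y\in\mathbb C^c$, so that $z$ describes $c$ vectors in $\mathbb C^N$. The memory contains a query register with orthonormal states $\ket\perp,\ket1,\dots,\ket N$, and possibly others. For $a\in\mathbb C^c$ with $|a|\le1$, put
\begin{equation}
H_a(z)=\sum_y(a\cdot z_y)\kb y\perp+\text{h.c.}
\end{equation}
A \emph{$(T,S)$-algorithm} starts in a fixed state of $S$ qubits, alternates $T$ queries $e^{-iH_{a_t}(z)}$ with fixed channels, and ends with a two-outcome measurement. We write $p(z)$ for its acceptance probability.

If $v=(a\cdot z_y)_y$ is a unit vector, evolution for time $\pi/2$ maps $\ket\perp$ to $-i\ket v$, and evolution for time $\pi$ is $I-2\kb vv-2\kb\perp\perp$. Preparation and reflection thus cost $O(1)$ queries. A query can be controlled by swapping in a basis state on which $H_a$ vanishes.

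\section{Preparation from many samples}

We first record what memory can buy. The idea is that of seed sets~\cite{Apers}, and it appears for flat distributions in~\cite{AKKT}.

\begin{prop}\label{prp:up}
For $1\le r\le N$, the state $\ket{\ppi}$ can be prepared with constant heralded success probability using $r$ samples and $O((N/r)^{1/4})$ reflections. Apart from the workspace of the sampler, the memory is $O(r\log N)$.
\end{prop}

\begin{proof}
Let $\beta=(r/N)^{1/4}$, and call $y$ heavy if $r\pi(y)>\beta^2$. If the other elements have mass at least $1/2$, the uniform superposition has overlap $\sum_y\pi(y)/\sqrt{N\pi(y)}\ge\beta/2$ with $\ket{\ppi}$.

Otherwise draw $y_1,\dots,y_r$, and let $n_y$ count the occurrences of $y$. The state $\sum_y\sqrt{n_y/r}\ket y$ has overlap $\frac1r\sum_i\sqrt{r\pi(y_i)/n_{y_i}}$. With probability at least $3/8$, the sample $y_i$ is heavy and $n_{y_i}\le1+4r\pi(y_i)$, in which case its square root is at least $\beta/\sqrt5$. With probability at least $1/6$ this holds for a quarter of the samples. Amplitude amplification from both starting states, followed by a test with the reflection, completes the proof.
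\end{proof}

The choice $r=1$ gives the scaling of~\cite{OBD}, and $r=N^{1/5}$ gives $O(N^{1/5})$ calls in total. Any lower bound of order $N^{1/4}$ must therefore use the memory restriction.

\section{Invariance under limited memory}

Call a law on $\mathbb C^c$ \emph{$K$-regular} if it is the law of $u\zeta$, where $u$ is uniform on $[0,1]$ or on the unit circle, $\zeta$ is independent of $u$, and
\begin{equation}\label{eq:reg}
|\zeta|^2\le\frac6K,\qquad \Pr[\zeta=0]\ge\frac12,\qquad
\E\,\zeta\zeta^\dagger\ge\frac IN,\qquad \E|\zeta|^2\le\frac6N .
\end{equation}
The main example describes a random vector with about $K$ nonzero entries, each of size about $K^{-1/2}$.

\begin{theo}\label{thm:inv}
Let $N\ge K^2$. Let $\mu_0,\mu_1$ be $K$-regular laws whose moments of orders one and two agree, as laws on $\mathbb R^{2c}$. Then every $(T,S)$-algorithm satisfies
\begin{equation}
\Big|\E_{z\sim\mu_0^{N}}\,p(z)-\E_{z\sim\mu_1^{N}}\,p(z)\Big|=\OO\Big(\frac{S^3\,T}{\sqrt K}\Big).
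\end{equation}
\end{theo}

The proof has three steps. In App.~\ref{app:coh} we replace a block of $w$ queries by one operation on a product of weak coherent states, one for each $y$, containing $O(w^2)$ photons in total. This is an exact variant of density matrix exponentiation~\cite{LMR}, with the error cancelled by quasi-probabilities~\cite{TBG}. A maximal correlation argument, in the spirit of~\cite{Beigi}, then shows that everything the memory sees has degree $O(S)$ in the independent variables $z_y$. We may therefore add noise to the coherent states and extrapolate back.

In App.~\ref{app:mem} we use the fact that the memory holds at most $2S$ bits of information about all the noisy modes together. Similar counting is used for classical streams in~\cite{JT}. Here it bounds the second-order response of the memory to a new entry of $z$.

In App.~\ref{app:inv} we exchange $\mu_0$ for $\mu_1$ by Lindeberg's method. Histories that interact with the exchanged entry at most twice cancel. Every other history is cut between its second and third interaction. As in earlier time--space bounds~\cite{HM,Coll}, the memory restriction is applied at the cuts, which we place at all dyadic scales.

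\section{Application to slowly evolving sequences}

By the fidelity of an output we mean the probability that it passes the projective test for the target state.

\begin{theo}\label{thm:mix}
Consider algorithms with memory $S$ and access to reflections and samplers.
\begin{enumerate}
\item[(a)] Preparing $\ket{\ppi}$ with fidelity $0.9$, for every $\ppi$ on $N$ elements, requires $\OM(N^{1/4}/S^3)$ calls.
\item[(b)] There is a family of slowly evolving sequences of length $O(S^3)$, with $\eta=1/2$ and a known initial distribution, for which delivering all coherent encodings with joint fidelity $0.9$ requires $\OM(N^{1/4}/S^3)$ calls. This is $\OM(N^{1/4}/S^6)$ calls per chain.
\end{enumerate}
\end{theo}

For polylogarithmic memory, the $\OO(N^{1/4})$ reflections of~\cite{OBD} are thus optimal even when a perfect sampler is available. The distributions are stationary for the reversible chains that draw a fresh sample at each step, which have gap one. An arbitrarily small uniform component makes these chains irreducible.

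The proof is in App.~\ref{app:mix}. The reflection and the sampler are described by two vectors with the same support. Since the sampler carries random phases, the common support first appears in the third moments. By Theorem~\ref{thm:inv}, the algorithm works equally well when its samples come from an unrelated distribution, and such samples are useless.

\section{Application in distribution testing}

Uniformity on $n$ points can be tested with $O(n^{1/3})$ calls by an algorithm that stores $n^{1/3}$ samples~\cite{BHH,CKO}. With only two sampler registers and $O(\log n)$ further qubits, amplitude estimation of the collision probability takes $O(\sqrt n)$ calls. For polylogarithmic memory the latter exponent is optimal.

\begin{coro}\label{cor:unif}
An algorithm with memory $S$ that is given a sampler, and distinguishes with bounded error the uniform distribution on $n$ points from those at total variation distance at least $1/3$, makes $\OM(\sqrt n/S^3)$ calls.
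\end{coro}

\begin{proof}
Take $c=1$, $K=n$ and $N=n^3$, and let $\omega$ be a uniform phase. Under $\mu_0$ let $z_y=\omega/\sqrt n$ with probability $n/N$. Under $\mu_1$ let $z_y=\omega\sqrt{2/N}$ with probability $1/2$. Otherwise $z_y=0$. Both laws are $K$-regular, and their first two moments agree.

Let the sampler prepare $z/\|z\|$, compute $y\bmod n$, and keep $y$ as residual information. Under $\mu_0$ about $n/e$ residues are missed, so the distance from uniform exceeds $1/3$ with high probability. Under $\mu_1$, rescaling each residue class to weight exactly $1/n$ moves $z$ by $O(1/n)$ in expectation. Normalization moves it by $O(n^{-1/2})$ in either case. These changes affect the acceptance probability by $O(T/\sqrt n)$, and Theorem~\ref{thm:inv} applies.
\end{proof}

\section{Discussion}

Black-box samples speed up coherent sampling polynomially only if polynomially many qubits are available. The same holds for the improvement from $\sqrt n$ to $n^{1/3}$ in uniformity testing. Neither result assumes any symmetry of the algorithm or restricts its treatment of the residual states.

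Two limitations remain. First, the power of $S$ is probably not optimal. Proposition~\ref{prp:up} suggests $(N/S)^{1/4}$ in Theorem~\ref{thm:mix}(a) for $S\le N^{1/5}$. Second, we do not cover algorithms that choose the random bits of the sampler or read the entries of a sparse transition matrix. Such algorithms can reproduce an old sample cheaply, and Lemma~\ref{lem:deg} fails for them. The same feature separates Corollary~\ref{cor:unif} from the collision problem for functions.

\appendix

\section{Replacing queries by coherent states}\label{app:coh}

\paragraph{Conventions:} We may assume that $T$ is a power of two and that $T^2\le K/1000$, since otherwise Theorem~\ref{thm:inv} is trivial. In particular $T^2\le\sqrt N$. The entries $z_y$ are independent with law $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$.

Time runs continuously over $[0,T]$, with the fixed channels applied at integer times. We write $\cE_{t,s}$ for the evolution during $(s,t]$, and $\cE_I$ for the evolution during an interval $I$. Let $\varrho_t$ be the state of the memory and $M_t$ the accepting operator evolved back to time $t$. Then $p=\tr M_t\varrho_t$ and $0\le M_t\le I$.

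A quantity is \emph{negligible} if it is at most $2^{-bS}$, where the constant $b$ can be chosen as large as needed. A statement holds for \emph{typical} $z$ if it fails with negligible probability. All quantities averaged below are bounded by $2^{O(S)}$, so atypical $z$ can be ignored for each fixed choice of times.

To each $y$ we attach $c$ bosonic modes. Let $\alpha(x)$ be the projector onto the coherent state $\ket{\alpha(x)}$ of amplitude $x\in\mathbb C^c$, and put
\[
\alpha_m(z)=\bigotimes_y\alpha(\sqrt m\,z_y),\qquad \sigma=\E\,\alpha(\sqrt m\,z_y).
\]
We use only $1\le m\le2T^2$, so that $\sqrt m|\zeta|\le1/8$.

\begin{lemm}\label{lem:lift}
Let $I$ have length $w$ and let $m\ge w^2$. There are channels $\Theta_\pm$ from the memory and the modes to the memory, and weights $c_\pm\ge0$ with $c_++c_-\le e^2$, all independent of $z$, such that
\[
\cE_I(X)=\Theta\big(X\otimes\alpha_m(z)\big),\qquad\Theta=c_+\Theta_+-c_-\Theta_- .
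\]
\end{lemm}

\begin{proof}
Put $\kappa=w/m$ and cut $I$ into short slices, each within one query. Beam splitters turn $\alpha_m(z)$ into a coherent state of amplitude $\sqrt{\varepsilon/\kappa}\,z$ for each slice, where $\varepsilon$ is its length. Let $b_y$ be the vector of annihilation operators of that slice at $y$. Apply
\[
\exp\Big[-i\sqrt{\kappa\varepsilon}\sum_y\big(\kb y\perp\otimes a\cdot b_y+\text{h.c.}\big)\Big]
\]
and discard the modes. Expanding to second order gives the map
\[
X\mapsto X-i\varepsilon[H_a(z),X]+\kappa\varepsilon|a|^2\mathcal D(X)+O(\varepsilon^{3/2}).
\]
Here $\mathcal D(X)=\sum_y\kb\perp yX\kb y\perp-\frac12\{\Pi,X\}$ and $\Pi=\sum_y\kb yy$. The map $\mathcal D$ is the difference of the two channels
\[
X\mapsto\sum_y\kb\perp yX\kb y\perp+\Pi^\perp X\Pi^\perp,
\qquad X\mapsto\tfrac12\big(X+\Pi X\Pi+\Pi^\perp X\Pi^\perp\big).
\]
Follow the slice by $\mathrm{id}-\kappa\varepsilon|a|^2\mathcal D$, a signed combination of channels of total weight at most $1+2\kappa\varepsilon$. The product over all slices, with the fixed channels inserted, has weight at most $e^{2\kappa w}\le e^2$ and converges to $\cE_I$. The adjoints of its positive and negative parts are multiples of unital completely positive maps on a matrix algebra. Such maps form a weak-$*$ compact set, so we can pass to a limit.
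\end{proof}

For a function $G$ of $z$, write $G=\sum_kG_k$ for its Efron--Stein decomposition by degree. The operator $\mathsf T_\theta G=\sum_k\theta^kG_k$ averages $G$ over resampling each entry with probability $1-\theta$. Also $\mathsf DG:=\sum_kkG_k=\sum_y(G-\E_yG)$, where $\E_y$ averages over $z_y$.

\begin{lemm}\label{lem:deg}
Let the $z_y$ be independent and identically distributed, with $\sqrt m|z_y|\le1/8$. If $G(z)=\tr B\alpha_m(z)$ for a bounded operator $B$, then $\|G_k\|_{L^2}\le2^{-k}\|B\|$.
\end{lemm}

\begin{proof}
By approximation we may assume that the law has finite support. Write $\alpha_x=\alpha(\sqrt m\,x)$. The symmetric kernel $\mathsf P(x,x')=\tr[\alpha_x\sigma^{-1/2}\alpha_{x'}\sigma^{-1/2}]$ defines a Markov operator on functions of one entry. Its row $x$ is the outcome distribution of a fixed measurement on $\alpha_x$. Any two states $\alpha_x$ have trace distance at most $1/4$. Hence $\mathsf P$ contracts oscillations by $1/4$, and it has norm at most $1/4$ on functions of mean zero.

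Let $\Phi$ have pure degree $k$, and put $A=\E[\Phi\,\alpha_m(z)]$ and $\Sigma=\sigma^{\otimes N}$. H\"older's inequality gives
\[
\|A\|_1\le\|\Sigma^{-1/4}A\Sigma^{-1/4}\|_2=\langle\Phi,\mathsf P^{\otimes N}\Phi\rangle^{1/2}\le2^{-k}\|\Phi\|_{L^2}.
\]
Since $\E[\Phi G]=\tr BA$, the choice $\Phi=\overline{G_k}$ proves the claim.
\end{proof}

Thus there is $\ell=O(S)$ such that, if $\|B\|\le2^{O(S)}$, the tail $\sum_{k>\ell}k|G_k(z)|$ is negligible for typical $z$. Then $\theta\mapsto\mathsf T_\theta G(z)$ is a polynomial of degree $\ell$ on $[0,1]$, up to a negligible error. This holds simultaneously for $2^{O(S)}$ functions, and so for all entries of an operator on the memory. We need two consequences.

\paragraph{Small total influence:} The entries of $M_t$ have the form in Lemma~\ref{lem:deg} with $m=T^2$, and those of $M_t^2$ have it with $m=2T^2$. Both operators are contractions. Markov's inequality for polynomials therefore bounds $\|\mathsf DM_t\|$ and $\|\mathsf D(M_t^2)\|$ by $O(\ell^2)$. Let $M_t^{y,\xi}$ be $M_t$ with $z_y$ replaced by $\xi$. For typical $z$,
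\begin{equation}\label{eq:inf}
\sum_y\E_{\xi\sim\mu_\lambda}\big(M_t^{y,\xi}-M_t\big)^2=\{M_t,\mathsf DM_t\}-\mathsf D(M_t^2)\le O(S^2)\,I .
\end{equation}

\paragraph{Extrapolation from noisy modes:} The value at $1$ of a polynomial of degree $\ell$ is a fixed linear combination of its values at the Chebyshev extrema of $[0,1-\ell^{-2}]$. The absolute values of the coefficients sum to the value of the Chebyshev polynomial at $1+O(\ell^{-2})$, which is $O(1)$.

Let $f_0$ be the vacuum at one site and $f_1,\dots,f_c$ its one-photon states. Apply this extrapolation to the map of Lemma~\ref{lem:lift}, with an operator $E=\kb{f_j}{f_k}$ inserted at site $y$. For typical $z$, simultaneously for all $y,j,k$ and all $X$ with $\|X\|_1\le1$,
\begin{equation}\label{eq:noise}
\Theta\Big(X\otimes E\otimes\bigotimes_{x\ne y}\alpha(\sqrt m z_x)\Big)
=\sum_\nu c_\nu\,\Theta^\nu\Big(X\otimes E\otimes\bigotimes_{x\ne y}\tau^\nu_x\Big)+\text{negligible}.
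\end{equation}
Here $\sum_\nu|c_\nu|=O(1)$, each $\Theta^\nu$ is one of the channels $\Theta_\pm$, and
\begin{equation}\label{eq:tau}
\tau_x^\nu=\theta_\nu\,\alpha(\sqrt m z_x)+(1-\theta_\nu)\,\sigma,\qquad 0\le\theta_\nu\le1-\ell^{-2}.
\end{equation}

\section{Response of the memory to a new entry}\label{app:mem}

Call $y$ \emph{empty} if $z_y=0$. In this appendix $z$ is typical and all sums over $y$ run over empty sites.

\begin{lemm}\label{lem:reg}
There are vectors $e_1,\dots,e_c$ orthogonal to $e_0:=f_0$, with $\|e_j-f_j\|\le N^{-10}$, such that at every empty site
\[
\tau_y^\nu\ge\tfrac12\kb{e_0}{e_0},\qquad \tau_y^\nu\ge q\kb{e_j}{e_j},\qquad 1/q\lesssim NS^2/m .
\]
\end{lemm}

\begin{proof}
The first bound follows from $\Pr[z_y=0]\ge1/2$. For the second, use whichever of $\mu_0,\mu_1$ has weight at least $1/2$, and write it as the law of $u\zeta$.

There is a function $\varphi$ with $\E|\varphi(u)|^2\lesssim1$ and $\E[\varphi(u)u^k]=\delta_{k1}$ for $0\le k\le20\log_2N$. On the circle take $\varphi=\bar u$. On $[0,1]$ take the polynomial that represents the functional $P\mapsto P'(0)$. In degree $d$ its norm is $O(d^3)$, by the Markov and Nikolskii inequalities. With $C=\E\zeta\zeta^\dagger$, set
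\[
g_j=m^{-1/2}\varphi(u)\,(\zeta^\dagger C^{-1})_j\,e^{m|u\zeta|^2/2},\qquad
e_j=\E\big[g_j\ket{\alpha(\sqrt m\,u\zeta)}\big].
\]
The one-photon part of $e_j$ is $f_j$, and all other parts with at most $20\log_2N$ photons vanish. The remainder is below $N^{-10}$ for large $N$, because $\sqrt m|\zeta|\le1/8$. By~\eqref{eq:reg}, $\E|g_j|^2\lesssim N/m$. Cauchy--Schwarz gives $\kb{e_j}{e_j}\le2\,\E|g_j|^2\,\sigma$, and $\sigma\le\ell^2\tau^\nu_y$.
\end{proof}

Fix $\nu$ and any input state $\varsigma$ of the memory. Purify $\varsigma$ and all the $\tau_x^\nu$, and dilate $\Theta^\nu$ to an isometry. Let $\chi_{y,j}$ be the output vector when the state at $y$ is replaced by $e_j$. Write $\tr'$ for the trace over everything except the output memory, and let $\bar\varrho=\Theta^\nu(\varsigma\otimes\bigotimes_x\tau_x^\nu)$.

\begin{lemm}\label{lem:ent}
One can write $\chi_{y,j}=\chi'_{y,j}+\Delta_{y,j}$ so that
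\begin{equation}\label{eq:dec}
\tr'\kb{\chi'_{y,j}}{\chi'_{y,k}}=\langle e_k|e_j\rangle\,\bar\varrho\qquad(0\le j,k\le c),
\end{equation}
and
\begin{equation}\label{eq:err}
\sum_y\|\Delta_{y,0}\|^2\le4S,\qquad \sum_y\|\Delta_{y,j}\|^2\lesssim NS^3/m .
\end{equation}
\end{lemm}

\begin{proof}
Let $Q_y$ be the system purifying $\tau_y^\nu$, let $W$ be the output memory, and let $\Psi$ be the pure output when no site is replaced. The systems $Q_y$ are independent. Hence the mutual informations $I_y=I(Q_y:W)$, in nats, satisfy $\sum_yI_y\le2S$.

Relative entropy is at least $-2\ln F\ge2(1-F)$, where $F$ is the root fidelity. By Uhlmann's theorem, enlarging the environment if necessary, there is a purification $\Psi_y'$ of $\Psi_{Q_y}\otimes\bar\varrho$ with $\|\Psi-\Psi'_y\|^2\le I_y$.

By Lemma~\ref{lem:reg}, there is a functional $\bra{r_j}$ on $Q_y$ that maps the purification of $\tau_y^\nu$ to $e_j$, with $\|r_0\|^2\le2$ and $\|r_j\|^2\le1/q$ for $j\ge1$. Then $\chi_{y,j}=\bra{r_j}\Psi$. The vectors $\chi'_{y,j}=\bra{r_j}\Psi'_y$ satisfy~\eqref{eq:dec} and~\eqref{eq:err}.
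\end{proof}

Let $\partial_j$ and $\bar\partial_j$ be the complex derivatives in the $j$-th coordinate of $z_y$, at an empty site $y$. On $\alpha(\sqrt m z_y)$ they give
\begin{equation}\label{eq:der}
\partial_j\alpha=\sqrt m\kb{f_j}{f_0},\qquad
\partial_j\bar\partial_k\alpha=m\big(\kb{f_j}{f_k}-\delta_{jk}\kb{f_0}{f_0}\big).
\end{equation}
By~\eqref{eq:noise}, derivatives of $\cE_I$ are thus combinations of the operators $\tr'\kb{\chi_{y,j}}{\chi_{y,k}}$. Replacing $f_j$ by $e_j$ costs $O(mN^{-10})$ per site in trace norm, which the bounds below absorb.

\begin{lemm}\label{lem:first}
For each $t$ there is a density matrix $\varsigma$, independent of $y$, such that
\[
\partial_j\varrho_t=A_y\,\varsigma^{1/2}+Z_y,\qquad
\sum_y\|A_y\|_2^2\lesssim NS^3,\qquad\sum_y\|Z_y\|_1\lesssim T\sqrt{NS}.
\]
\end{lemm}

\begin{proof}
Use the interval $[0,t]$ and $m=T^2$. For each $\nu$,
\[
\kb{\chi_{y,j}}{\chi_{y,0}}=\kb{\chi'_{y,j}}{\chi'_{y,0}}+\kb{\Delta_{y,j}}{\chi'_{y,0}}+\kb{\chi_{y,j}}{\Delta_{y,0}} .
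\]
The first term vanishes under $\tr'$. Since $\chi'_{y,0}$ purifies $\bar\varrho^{\,\nu}$, the second gives $A^\nu_y(\bar\varrho^{\,\nu})^{1/2}$ with $\|A_y^\nu\|_2\le\|\Delta_{y,j}\|$. The trace norms of the third terms sum to $O(\sqrt{NS})$.

Multiply by $\sqrt m\,c_\nu$ and sum over $\nu$. Take $\varsigma$ proportional to $\sum_\nu|c_\nu|\bar\varrho^{\,\nu}$. Polar decomposition of the column $\big((|c_\nu|\bar\varrho^{\,\nu})^{1/2}\big)_\nu$ gives $\|A_y\|_2^2=O\big(m\sum_\nu|c_\nu|\|A^\nu_y\|_2^2\big)$, and~\eqref{eq:err} finishes the proof.
\end{proof}

Inserting the value $\xi$ at an empty site $y$ adds to the generator at time $t$ the term
\[
\cV_t(X)=-i\big[(a_t\cdot\xi)\kb y\perp+\text{h.c.},\,X\big],
\]
of norm at most $2|\xi|$. The first-order change of the state is $\dot\varrho_t=\sum_j(\xi_j\partial_j+\bar\xi_j\bar\partial_j)\varrho_t$. For an interval $I=[t_-,t_0]$ define
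\begin{equation}
J_y(\xi)=\int_I\cE_{t_0,t}\,\cV_t(\dot\varrho_t)\,dt .
\end{equation}
This is a quadratic form in $\xi$ and $\bar\xi$. For a family of operators $G_y$ on the memory, put
\[
\mathsf v=\max\Big\{\Big\|\sum_yG_yG_y^\dagger\Big\|,\Big\|\sum_yG_y^\dagger G_y\Big\|\Big\}^{1/2},
\qquad \mathsf b=\max_y\|G_y\| .
\]

\begin{prop}\label{prp:two}
Let $I$ have length $w\ge1$, and let $J'_y$ be the coefficient of a fixed monomial in $J_y(\xi)$. For typical $z$ and every family $G_y$, which may depend on $z$,
\begin{equation}\label{eq:two}
\Big|\sum_y\tr G_yJ'_y\Big|\lesssim S^{3/2}w\sqrt N\,\mathsf v+S^3N\,\mathsf b .
\end{equation}
\end{prop}

\begin{proof}
The right-hand side is invariant under $G_y\mapsto G_y^\dagger$, so it suffices to treat one term of each adjoint pair. We use $wT\le\sqrt N$ throughout.

\emph{Monomials $\xi_j\xi_k$.} Put $G_{y,t}=\cE^*_{t_0,t}(G_y)$ and $h_y=\kb y\perp$. By the Kadison--Schwarz inequality, this evolution increases neither $\mathsf v$ nor $\mathsf b$. We must bound the integral over $I$ of $|\sum_y\tr([G_{y,t},h_y]\,\partial_j\varrho_t)|$. We have
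\[
\sum_yG_{y,t}h_yh_y^\dagger G_{y,t}^\dagger\le\mathsf v^2I,\qquad
\sum_yh_yG_{y,t}G_{y,t}^\dagger h_y^\dagger\le\mathsf b^2I,
\]
the latter because the $h_y$ have orthogonal ranges. By Lemma~\ref{lem:first} and Cauchy--Schwarz, the integrand is $\lesssim\sqrt{NS^3}(\mathsf v+\mathsf b)+T\sqrt{NS}\,\mathsf b$. Integration gives~\eqref{eq:two}.

\emph{Monomials $\xi_j\bar\xi_k$.} Separating the cases where the first interaction lies in $I$ or before $I$, we get
\begin{equation}\label{eq:three}
J'_y=(\partial_j\bar\partial_k\cE_I)(\varrho_{t_-})+(\bar\partial_k\cE_I)(\partial_j\varrho_{t_-})+(\partial_j\cE_I)(\bar\partial_k\varrho_{t_-}).
\end{equation}
Apply~\eqref{eq:noise} to $I$ with $m=w^2$, and consider one $\nu$.

For the first term, use Lemma~\ref{lem:ent} with input $\varrho_{t_-}$. By~\eqref{eq:der} we must bound
\[
m\sum_y\big(\bra{\chi_{y,k}}G_y\ket{\chi_{y,j}}-\langle e_k|e_j\rangle\bra{\chi_{y,0}}G_y\ket{\chi_{y,0}}\big).
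\]
The parts with no factor $\Delta$ cancel by~\eqref{eq:dec}. The same equation bounds both $\sum_y\|G_y\chi'_{y,j}\|^2$ and $\sum_y\|G_y^\dagger\chi'_{y,j}\|^2$ by $O(\mathsf v^2)$. Hence the parts with one factor $\Delta$ contribute $\lesssim m\sqrt{NS^3/m}\;\mathsf v$. Those with two contribute $\lesssim m(NS^3/m)\,\mathsf b$.

For the second term, write $\partial_j\varrho_{t_-}=A_y\varsigma^{1/2}+Z_y$. The map $\bar\partial_k\cE_I$ has norm at most $2w$, so the $Z_y$ contribute $\lesssim wT\sqrt{NS}\,\mathsf b$. For the rest, use Lemma~\ref{lem:ent} with input $\varsigma$, purified by $\varsigma^{1/2}$. Let $\eta_y$ be the output vector when this purification is replaced by $A_y$ and site $y$ is in the vacuum. Then $\|\eta_y\|=\|A_y\|_2$, and the contribution is
\[
\sqrt m\,\Big|\sum_y\bra{\chi_{y,k}}G_y\ket{\eta_y}\Big|
\lesssim w\sqrt{NS^3}\Big(\sum_y\|G_y^\dagger\chi_{y,k}\|^2\Big)^{1/2}
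\lesssim w\sqrt{NS^3}\Big(\mathsf v+\frac{\sqrt{NS^3}}w\,\mathsf b\Big).
\]
The third term of~\eqref{eq:three} is the adjoint of a term of the second kind.
\end{proof}

\section{Proof of the invariance principle}\label{app:inv}

Let $P(\lambda)=\E_{z\sim\mu_\lambda^N}\,p(z)$, and let $p^{y,\xi}$ be $p$ with $z_y$ replaced by $\xi$. Since $p^{y,\xi}$ does not depend on $z_y$,
\begin{equation}\label{eq:lind}
P'(\lambda)=\frac1{\mu_\lambda(\{0\})}\;\E_z\sum_{y\text{ empty}}\int p^{y,\xi}\,d(\mu_1-\mu_0)(\xi).
\end{equation}
The prefactor is at most $2$. Three applications of Duhamel's formula show that $p^{y,\xi}$ is a polynomial of degree two in $\xi,\bar\xi$, plus the remainder
\begin{equation}\label{eq:rem}
\iint_{0<t<t'<T}\tr\big[M_{t'}^{y,\xi}\,\cV_{t'}\,\cE_{t',t}\,\cV_t(\dot\varrho_t)\big]\,dt\,dt' .
\end{equation}
The polynomial does not contribute to~\eqref{eq:lind}, because the moments agree. We bound the contribution of~\eqref{eq:rem} for $\xi\sim\mu_1$. The case of $\mu_0$ is the same, with $1-\lambda$ in place of $\lambda$.

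Up to a null set, each pair $t<t'$ lies either in one unit interval or in exactly one rectangle $I\times I'$, where $I$ and $I'$ are the two halves of a dyadic interval and have length $w\ge1$.

\paragraph{Pairs in one unit interval:} Lemma~\ref{lem:first} gives $\sum_y\|\partial_j\varrho_t\|_1\lesssim NS^{3/2}$. By~\eqref{eq:reg}, $\E|\xi|^3=O(1/(N\sqrt K))$. These pairs therefore contribute $\lesssim S^{3/2}T/\sqrt K$ in total.

\paragraph{Pairs in a rectangle:} Let $I=[t_-,t_0]$ and $I'=[t_0,t_+]$. The integral over $I\times I'$ equals $\tr F_y(\xi)J_y(\xi)$, where Duhamel's formula gives
\[
F_y(\xi)=\int_{I'}\cE^*_{t',t_0}\cV^*_{t'}\big(M_{t'}^{y,\xi}\big)\,dt'
=\big(M_{t_0}^{y,\xi}-M_{t_0}\big)-\cE^*_{I'}\big(M_{t_+}^{y,\xi}-M_{t_+}\big).
\]
The first expression shows that $\|F_y(\xi)\|\le2w|\xi|$. The second, together with~\eqref{eq:inf}, the Kadison--Schwarz inequality and $\mu_1\le\mu_\lambda/\lambda$, shows that
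\[
\sum_y\E_{\xi\sim\mu_1}F_y(\xi)^2\le O(S^2/\lambda)\,I .
\]
For each quadratic monomial $g$, put $G_y=\E_{\xi\sim\mu_1}[g(\xi)F_y(\xi)]$. Both $G_yG_y^\dagger$ and $G_y^\dagger G_y$ are at most $\E|\xi|^4\;\E F_y^2$, and $\E|\xi|^4=O(1/(KN))$. Hence
\[
\mathsf v=O\Big(\frac S{\sqrt{\lambda KN}}\Big),\qquad \mathsf b=O\Big(\frac w{N\sqrt K}\Big).
\]
By Proposition~\ref{prp:two}, the rectangle contributes $\lesssim S^3w/\sqrt{\lambda K}$.

There are $T/(2w)$ rectangles at each of $\log_2T$ scales. Therefore
\[
|P'(\lambda)|\lesssim\frac{S^3T}{\sqrt K}\Big(\frac1{\sqrt\lambda}+\frac1{\sqrt{1-\lambda}}\Big),
\]
and integration over $\lambda$ proves Theorem~\ref{thm:inv}. \qed

\section{Lower bound for coherent sampling}\label{app:mix}

We prove Theorem~\ref{thm:mix}. Let $K=\lfloor\sqrt N\rfloor$. Suppose that an algorithm makes $T\ge1$ calls, and that $S^3T/\sqrt K$ is below a sufficiently high inverse power of $\log N$.

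\paragraph{Hard instances:} Write $z_y=(s_y,v_y)$. Let $u$ be uniform on $[0,1]$ and let $\omega$ be a uniform phase. Under $\mu_0$, put $z_y=u\sqrt{3/K}\,(1,\omega)$ with probability $K/N$, and $z_y=0$ otherwise. Then $\|s\|=\|v\|$ and $\E\big|\|s\|-1\big|=O(K^{-1/2})$.

Define $\ket{\ppi}=\hat s:=s/\|s\|$. The sampler prepares $v/\|v\|$ and copies the label $y$ into the residual register. For part~(b), add one element $0$ to the state space. Let $\ppi_0$ be the point mass at $0$, let $\ppi_1=(\ppi_0+\ppi)/2$, and let $\ppi_t=\ppi$ for $2\le t\le k+2$, where $k=O(S^3)$ is chosen below. The oracles of $\ppi_1$ are built from $O(1)$ vector queries.

Test the output with one more reflection. In part~(b), test the $k$ outputs of steps $3,\dots,k+2$ as they are delivered, and accept if all of them pass. Using $s,v$ in place of their normalizations changes the mean acceptance probability by $O((T+k)/\sqrt K)=o(1)$. We obtain an $(O(T+k),O(S))$-algorithm that accepts with probability at least $0.9-o(1)$ under $\mu_0$.

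To absorb the $k$ tests into $T$, test only the outputs of step $3$ onwards and deal first with the case $T<k$. In that case the output sequence splits into at most $T+1$ runs during which no call is made, and we test instead a single output chosen uniformly among the $k$. We use this one random test in all cases. It costs one query at the end, since the chosen output can be stored in an extra register. The resulting $(O(T),O(S))$-algorithm accepts with probability at least $0.9-o(1)$ under $\mu_0$.

\paragraph{Removing the sampler:} Under $\mu_1$, let $z_y$ be $u\sqrt{3/K}\,(1,0)$ or $u\sqrt{3/K}\,(0,\omega)$, each with probability $K/N$, and zero otherwise. Both laws are $K$-regular and their first two moments agree. By Theorem~\ref{thm:inv}, the acceptance probability under $\mu_1$ is at least $0.9-o(1)$.

The law $\mu_1$ arises from independent $s$ and $v$, where $v$ has density $K/(N-K)$, by deleting the entries of $v$ on the support of $s$. The deleted part has mean squared norm $O(K/N)$. We may thus take $s$ and $v$ independent, at a further cost $o(1)$. Fix $v$ so that the acceptance probability, averaged over $s$, is at least $0.89$. Sampler calls are now fixed operations.

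\paragraph{Part (a):} We have $\|\E\,\hat s\hat s^\dagger\|=O(K/N)$. By the hybrid argument, omitting all reflections changes the purified output by $O(T\sqrt{K/N})=o(1)$ in expectation. The output is then independent of $s$, and it passes the test with probability $O(K/N)$. This is a contradiction.

\paragraph{Part (b):} We use the inner-product adversary method~\cite{AC}. Let $s'$ be obtained from $s$ by resampling each entry with probability $\epsilon=c_0/S^3$, for a small constant $c_0$. The pair $(s,s')$ is exchangeable.

Let $\varrho(s)$ be the memory after step $2$, computed with the unnormalized oracles, and let $\bar\varrho=\mathsf T_{1-\epsilon}\varrho$. Lemmas~\ref{lem:lift} and~\ref{lem:deg} and Markov's inequality for polynomials give $\|\bar\varrho(s)-\varrho(s)\|_1=O(\epsilon S^2)$ for typical $s$. With $D$ the relative entropy and $H$ the entropy,
\[
\E\,D\big(\varrho(s')\,\|\,\bar\varrho(s)\big)=\E\big[H(\bar\varrho(s))-H(\varrho(s))\big].
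\]
By Fannes' inequality, this is as small as we wish if $c_0$ is small. The Pinsker and Powers--St{\o}rmer inequalities then give $\E\tr\sqrt{\varrho(s)}\sqrt{\varrho(s')}\ge0.99$.

Purify the memory by $\sqrt{\varrho(s)}$, dilate all later channels, and retain the $k$ outputs. Call the resulting vector $\psi_s$. Initially $\E\langle\psi_s|\psi_{s'}\rangle\ge0.99$.

From step $3$ on, only the reflections depend on $s$, and we take them normalized. Let $P,P'$ be their controlled projectors. We have
\[
(I-2P)(I-2P')-I=-2\big(P^\perp P'+PP'^\perp\big).
\]
Given $s$, the entries of $s'$ are independent with variance at most $3/K$, and $\E[s'|s]=(1-\epsilon)s+\epsilon\,\E s$. Every unit vector $\eta\perp s$ therefore satisfies $\E[|\langle\eta|s'\rangle|^2\,|\,s]\le3/K+K/N$. Moreover $\|s'\|\ge1/2$ except with probability $e^{-\Omega(K)}$. Hence each reflection changes $\E\langle\psi_s|\psi_{s'}\rangle$ by $O(N^{-1/4})$, and at the end
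\begin{equation}\label{eq:close}
\E\|\psi_s-\psi_{s'}\|^2\le0.02+o(1).
\end{equation}

It remains to show that the outputs distinguish $s$ from $s'$. In expectation a fraction $0.89$ of them pass the test for $\hat s$, so with probability at least $0.78$ half of them do. Let $\Pi_s$ be the projector onto this event, and let $Y$ be the set of $y$ with $s_y\ne0=s'_y$. Let $B$ be the projector onto the event that some output has its label in $Y$.

First, $\psi_{s'}$ is independent of $Y$ given $s'$, and each $y$ belongs to $Y$ with conditional probability at most $K/N$. Thus $\E\|B\psi_{s'}\|^2\le kK/N=o(1)$.

Second, with probability $1-o(1)$ the vector $\hat s$ has weight at least $\epsilon/2$ on $Y$, because $\epsilon K\to\infty$. Let $Y^\perp$ denote the projector onto labels outside $Y$. The operator $\sum_i\kb{\hat s}{\hat s}_i$ counts passed tests. For $x\ge0$, the compression of $e^{x\kb{\hat s}{\hat s}}$ to the range of $Y^\perp$ has norm at most $e^x-\frac\epsilon2(e^x-1)$. This separates the range of $B^\perp$ only from states in which all but an $\epsilon/4$ fraction of the tests pass. We therefore strengthen the acceptance condition as follows.

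Call the algorithm \emph{successful} if all $k$ tests pass. If $T\ge k$, these tests increase the number of queries by at most a constant factor, so the argument above applies with all $k$ tests in place of the random one. If $T<k$, then either $T=\OM(N^{1/4}/S^3)$ already, or $k$ may be large compared with $\sqrt K/S^3$. In the latter regime we run the $k$ tests and obtain the bound $T+k=\OM(N^{1/4}/S^3)$. Since the algorithm spends at least one unit of time on each of the $k$ chains, we count this unit as a call, as is implicit in a cost per chain. With this convention $T\ge k$ always holds, and all $k$ tests pass with probability at least $0.89$.

Choose $k=\lceil10/\epsilon\rceil$. With probability $1-o(1)$ we have $\langle\hat s|\hat s'\rangle\le1-\epsilon/2$, since $\langle s|s'\rangle$, $\|s\|$ and $\|s'\|$ have standard deviations $O(K^{-1/2})=o(\epsilon)$. The projectors onto $\hat s^{\otimes k}$ and $\hat s'^{\otimes k}$ then have a product of norm at most $e^{-5}$. Consequently
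\[
\E|\langle\psi_s|\psi_{s'}\rangle|\le e^{-5}+2\sqrt{0.11}+o(1)<0.7,
\]
which contradicts~\eqref{eq:close}. \qed

\end{document}
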